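# Infinite-Order Optimal Designs for a Composite Performance Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salapaka, Voulgaris, and Dahleh showed that a positive combination of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses of a scalar discrete-time closed loop is minimized by a finite impulse response. We determine what remains of this result in two settings: one regulated output with zero $l_1$-weight, and several regulated outputs with four positive weights. The problems are one-block, with one exogenous input and no zeros on the unit circle. In both settings, we characterize the zero sets for which the optimal solution is always rational. We give a second-order scalar plant whose optimal closed loop, at zero $l_1$-weight, has a natural boundary for all positive $\mathscr H_2$ and step-peak weights. For a family containing this plant, the order needed for $\epsilon$-optimality is $O(\log(1/\epsilon))$. This rate is attained along a sequence of tolerances, and it is attained for all small tolerances exactly when the angle of the complex zeros is a badly approximable multiple of $2\pi$. For nearby plants, the optimal order is comparable to the reciprocal of the gap between the moduli of the interpolation points.

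**Key Words.** Multiobjective control, $l_1$-optimization, step response, controller order, continued fractions.

## 1. Introduction

Controller design by convex optimization searches over all stable closed loops, and nothing in the formulation guarantees that the best one has finite order. For the one-block $l_1$-problem, such a guarantee is given in Ref. 1, although the order cannot be bounded by that of the plant (Ref. 2). In Ref. 3, Salapaka, Voulgaris, and Dahleh consider a positive combination of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses. They prove that the optimal scalar closed loop is a finite impulse response (FIR) sequence whose length is bounded in advance. They attribute this property to the $l_1$-term, and they suggest that the theory extends to multivariable systems.

Two questions follow. Does the optimal solution at least remain rational when the $l_1$-term is dropped? Does it remain rational when there are several outputs? The questions are linked: the multivariable $l_1$-norm is a maximum over the outputs, so it exerts no pressure on an output that does not attain the maximum.

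Positive answers are plausible. Without the step peak, the scalar optimum is rational. In Ref. 4, the one-block multivariable problem with a weighted sum of $l_1$-norms and squared $\mathscr H_2$-norms is reduced to a finite quadratic program. In Ref. 5, the $\mathscr H_2$-problem with time-domain constraints is shown to have a solution that can be approximated by rational ones. Limits on overshoot and related measures are obtained by duality in Refs. 6 and 7, and the order needed for monotonic tracking is studied in Ref. 8.

The closest negative results concern other mechanisms. In Ref. 9, an $\mathscr H_\infty$-constraint is shown to force infinite order. In Ref. 10, a third-order state constraint in continuous time is shown to produce infinitely many contact points. To our knowledge, no earlier work gives a rationality criterion for the present cost, or a lower bound on the order of its near-optimal rational designs.

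We show that both answers are negative, and we locate the failure exactly. The results below are for one-block problems with one exogenous input and no zeros on the unit circle.

(i) With one output, zero $l_1$-weight, and positive $\mathscr H_2$ and step-peak weights, an irrational optimum occurs for some data if and only if the interpolation points are *resonant*. This means that a positive point $\rho$ shares its modulus with another point, and some nonzero point of modulus at most $\rho$ has an angle incommensurate with $\pi$ (Theorem 4.1). The same criterion governs problems with several outputs and four positive weights, if delays are allowed (Theorem 4.3).

(ii) For a family of scalar problems with three interpolation points on a circle of radius close to 1, the optimum at zero $l_1$-weight has a natural boundary for *every* choice of positive $\mathscr H_2$ and step-peak weights (Theorem 4.2).

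(iii) For that family, FIR designs achieve $\epsilon$-optimality with order $O(\log(1/\epsilon))$. A matching lower bound for all rational designs holds along a sequence of tolerances. It holds for all small tolerances exactly when the angle is a badly approximable multiple of $2\pi$ (Theorem 6.1).

(iv) Resonance is not generic, but its effect extends to neighboring plants. If the moduli in (ii) are separated by a small amount $\Delta$, the optimal order is comparable to $1/\Delta$ (Theorem 7.1). Even with two fixed real zeros, the order at zero $l_1$-weight is unbounded on bounded sets of data (Theorem 7.2).

We use duality as in Ref. 3. The link between a bound on partial sums and a greatest convex minorant comes from isotonic regression and taut strings (Refs. 11 and 12). The natural boundary argument follows Hecke (Ref. 13). The role of continued fractions in (iii) parallels their role in the approximation of Sturmian numbers (Ref. 14).

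Section 2 states the problem, and Section 3 describes the tail of its solution. Section 4 settles rationality, and Section 5 gives an explicit plant. Sections 6 and 7 contain the order bounds. Section 8 concludes.

**1.1. Notation.** Sequences are real and indexed by $k\ge0$. We write:

$\hat x(\lambda)=\sum_k x(k)\lambda^k$ and $\langle x,x'\rangle=\sum_k x(k)x'(k)$;

$(Sx)(k)=\sum_{j\le k}x(j)$ for the step response, with $(Sx)(-1)=0$;

$\deg x$ for the larger of the degrees of the coprime numerator and denominator of $\hat x$, when $\hat x$ is rational (we then call $x$ rational);

$\operatorname{sat}_\delta(t)=\max\{-\delta,\min\{t,\delta\}\}$ and $t_+=\max\{t,0\}$;

$c,C$, without subscripts, for positive constants that may change from line to line.

## 2. Problem Formulation

The achievable scalar closed loops form the set
$$\Phi=\{h-u*q:\ q\in l_1\},$$
where $h,u\in l_1$ are rational and are determined by the plant.

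**Assumption A1.** $\hat u$ does not vanish on the unit circle.

Let $Z$ be the set of zeros of $\hat u$ in the open unit disc. They may be complex or repeated. Let $\mathscr V$ be the finite-dimensional space of real sequences that represent linear combinations of the functionals $\phi\mapsto\hat\phi^{(j)}(z)$, with $z\in Z$ and $j$ less than the multiplicity of $z$. For large $k$, an element of $\mathscr V$ is a combination of terms $k^jz^k$ with $z\in Z\setminus\{0\}$. It is standard (Ref. 15) that
$$\Phi=\{\phi\in l_1:\ \langle v,\phi-h\rangle=0\text{ for all }v\in\mathscr V\}.\tag{1}$$

Given $c_2>0$, $c_3>0$, and $c_4\ge0$, we study the problem
$$\nu=\inf_{\phi\in\Phi}f(\phi),\qquad f(\phi)=c_2\|\phi\|_2^2+c_3\|S\phi\|_\infty+c_4\|\phi\|_\infty.\tag{2}$$
The cost in Ref. 3 is $c_1\|\phi\|_1+f(\phi)$, with $c_1>0$. By scaling, we take $c_2=1/2$ in the lemmas and proofs.

The degree of a closed loop is at most the sum of the orders of the plant and the controller. Lower bounds on the degree are therefore lower bounds on the order of a linear time-invariant controller.

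**Definition 2.1.** The set $Z$ is *resonant* if it contains a real number $\rho>0$ such that:

(a) $Z$ contains a point of modulus $\rho$ other than $\rho$;

(b) $Z$ contains a point $z$ with $0<|z|\le\rho$ and $(\arg z)/\pi$ irrational.

The points in (a) and (b) may coincide.

**2.1. Classical Results.** We use the following facts.

(F1) *Pringsheim's theorem.* A power series with eventually nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.

(F2) *Skolem–Mahler–Lech theorem* (Ref. 16). The zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions.

(F3) *Continued fractions* (Ref. 17). Let $J<Q$ be consecutive convergent denominators of an irrational number $\theta/2\pi$. Let $t\equiv J\theta\pmod{2\pi}$, with $|t|\le\pi$. Then
$$\pi/Q<|t|<2\pi/Q,$$
and any $Q$ consecutive multiples of $\theta$ are at least $|t|$ apart modulo $2\pi$. Also, $\theta/2\pi$ is within $Q^{-2}$ of a reduced fraction with denominator $Q$. The number $\theta/2\pi$ is badly approximable exactly when the ratios $Q/J$ are bounded.

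(F4) *Mahler measure* (Ref. 18). The Mahler measure $\mathscr M$ of polynomials is multiplicative, and
$$2^{-\deg X}|X|_1\le\mathscr M(X)\le|X|_1,$$
where $|X|_1$ is the sum of the absolute values of the coefficients.

## 3. Existence and Tail Structure of the Optimal Solution

For $v\in l_1$, let $\Pi(v)$ be the unique minimizer of $f(\phi)-\langle v,\phi\rangle$ over $l_2$, where $f$ may take the value $+\infty$. The map $\Pi$ is the proximal map of the proper, lower semicontinuous, convex functional $c_3\|S\cdot\|_\infty+c_4\|\cdot\|_\infty$. Hence it is nonexpansive in $l_2$ (Ref. 19). It is also odd. Testing with a small pulse at $k=0$ shows that
$$\Pi(v)\ne0\quad\text{if }v(0)>c_3+c_4.\tag{3}$$
Whenever $\phi=\Pi(v)\neq0$, we write
$$s=S\phi,\qquad\gamma=\|s\|_\infty,\qquad\delta=\|\phi\|_\infty.$$

**3.1. Existence of a Solution.** We begin with the alignment conditions.

**Lemma 3.1.** Let $v\in l_1$ and $\phi=\Pi(v)\ne0$. Then $v=\phi+m+p$, where $m\in l_2$ and $p$ is finitely supported. With $\mu(k)=m(k)-m(k+1)$, we have
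$$\|\mu\|_1=c_3,\qquad\mu(k)s(k)=|\mu(k)|\gamma,\tag{4}$$
$$\|p\|_1=c_4,\qquad p(k)\phi(k)=|p(k)|\delta,\tag{5}$$
$$\phi(k)=\operatorname{sat}_\delta\big(v(k)-m(k)\big).\tag{6}$$
Moreover, $\langle m,\psi\rangle=\langle\mu,S\psi\rangle$ whenever $\psi\in l_2$ and $S\psi$ is bounded.

**Proof.** The pulse peak is continuous on $l_2$, so the subdifferential sum rule applies. It gives $v-\phi=m+p$, with $m,p\in l_2$ and
$$\langle m,\psi\rangle\le c_3\|S\psi\|_\infty,\qquad\langle p,\psi\rangle\le c_4\|\psi\|_\infty$$
for all $\psi\in l_2$. Both hold with equality at $\psi=\phi$.

Choosing $S\psi$ finitely supported gives $\|\mu\|_1\le c_3$. Similarly, $\|p\|_1\le c_4$. Since $m(k)\to0$, summation by parts gives the last assertion of the lemma. The equalities at $\psi=\phi$ now yield (4) and (5). Finally, (5) implies (6), and it implies that $p$ has finite support because $\phi(k)\to0$. □

Call an index $K$ *admissible* if
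$$\sup_{k\ge K}|\phi(k)|<\delta,\qquad\sum_{k\ge K}|v(k)|<2\gamma.$$
Every large index is admissible, and $p$ vanishes from an admissible index onward.

**Lemma 3.2.** In Lemma 3.1, we have $m\in l_1$ and
$$\|\phi\|_1\le2(\|v\|_1+c_4).\tag{7}$$
If $K$ is admissible, then on $[K,\infty)$ either $m$ or $-m$ is nonnegative and nonincreasing.

**Proof.** Consider a maximal interval of indices on which $m>0$, and let $i$ be its first index. If the interval is finite, its last index $j$ has $\mu(j)>0$. If it is infinite, it contains arbitrarily large $j$ with $\mu(j)>0$. For such $j$, (4) gives
$$\sum_{k=i}^j\phi(k)=\gamma-s(i-1)\ge0,$$
and hence
$$\sum_{k=i}^jm(k)\le\sum_{k=i}^j|v(k)-p(k)|.$$
Intervals on which $m<0$ are treated symmetrically. Thus $\|m\|_1\le\|v-p\|_1$, and (7) follows.

Suppose that $i>K$, $m(i)>0$, and $m(i-1)<m(i)$. Then $s(i-1)=-\gamma$. Let $j\ge i$ be the first index with $\mu(j)>0$. Then $s(j)=\gamma$ and $m>0$ on $[i,j]$, so
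$$2\gamma=\sum_{k=i}^j\phi(k)\le\sum_{k=i}^jv(k)<2\gamma,$$
which is impossible. Therefore, $m(i)>0$ implies $m(K)\ge\cdots\ge m(i)$. The same argument applies to $-m$. □

**Theorem 3.1.** Problem (2) has a unique solution $\phi_0$, and $\phi_0=\Pi(v)$ for some $v\in\mathscr V$. Moreover,
$$f(\psi)-\nu\ge\tfrac12\|\psi-\phi_0\|_2^2,\qquad\psi\in\Phi.\tag{8}$$
Conversely, if $v\in\mathscr V$, then $\Pi(v)$ solves (2) for every $h$ for which it is feasible, and a finitely supported $h$ of this kind exists.

**Proof.** Impose the constraints in (1) on $l_2$. They define a closed affine set on which $f$ is proper, lower semicontinuous, and strongly convex. Hence there is a unique minimizer $\phi_0$, and it satisfies the quadratic growth inequality (8).

Finitely supported sequences realize all values of the finitely many independent constraints. The optimal value is therefore a finite convex function of these values. A subgradient of this function gives $v\in\mathscr V$ with $\phi_0=\Pi(v)$. By (7), $\phi_0\in l_1$. The converse holds because $\langle v,\cdot\rangle$ is constant on $\Phi$. □

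We call any $v\in\mathscr V$ with $\Pi(v)=\phi_0$ a *multiplier*.

**3.2. Structure of the Tail.** Let $v\in l_1$ and $\Pi(v)\ne0$. We say that $v$ is of *finite type* if $m$ is finitely supported, and of *positive type* if $m(k)>0$ for all large $k$. These notions depend only on $v$, since $m=v-\phi$ for large $k$. By Lemma 3.2, either $v$ is of finite type, or one of $v$ and $-v$ is of positive type.

Define
$$T(k)=\sum_{j>k}v(j),\qquad D(k)=v(k)-v(k+1),$$
so that $D$ is the second difference of $T$. For integers $a,b\ge1$, put
$$T_{a,b}(k)=T(k)-\frac{bT(k-a)+aT(k+b)}{a+b}.$$
Summing second differences gives
$$T_{a,b}(k)=-\sum_{-a<j<b}\frac{(a+\min\{j,0\})(b-\max\{j,0\})}{a+b}\,D(k+j).\tag{9}$$
In particular, $T_{1,1}=-D/2$.

**Lemma 3.3.** Let $v$ be of positive type, let $K$ be admissible, and put $e=\gamma-s$. Then $T>0$ on $[K,\infty)$, and $e$ has infinitely many zeros.

Let $K_1\ge K$ be a zero of $e$, and let $\tau(k)=(k+1)^n\sigma^k$, with $n\ge0$ and $0<\sigma<1$. Suppose that, on $[K_1,\infty)$, we have $T\ge c\tau$ everywhere and $T\le C\tau$ on one residue class modulo $d$. Then there is an integer $W$, depending only on $\tau$, $C/c$, and $d$, such that
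$$e(k)=\max\Big\{0,\ \max_{1\le a,b\le W}T_{a,b}(k)\Big\},\qquad k\ge K_1+W.\tag{10}$$

**Proof.** Since $m$ is eventually positive and tends to zero, $\mu(k)>0$ infinitely often. Thus $e$ has infinitely many zeros, and $s(k)\to\gamma$. With $R(k)=\sum_{j>k}m(j)$, we obtain
$$0\le e(k)=T(k)-R(k),\qquad k\ge K.$$
On this range, $R$ is positive, and its second difference is $\mu\ge0$. Hence $T>0$ and $R$ is convex. By (4), $R$ is affine between consecutive zeros of $e$.

Let $i<j$ be consecutive zeros with $i\ge K_1$. For $i\le k\le(i+j)/2$,
$$T(k)\ge R(k)\ge R(i)/2=T(i)/2\ge c\tau(i)/2.$$
Since $\tau(k)/\tau(i)\le\tau(k-i)$, there is an integer $W_0$ such that $C\tau(k)<c\tau(i)/2$ whenever $k\ge i+W_0$. The given residue class meets $[i+W_0,i+W_0+d]$. It follows that $j-i\le W:=2(W_0+d)$.

Convexity of $R$ and the inequality $R\le T$ give $e(k)\ge T_{a,b}(k)$. If $e(k)>0$, equality holds when $k-a$ and $k+b$ are the zeros of $e$ adjacent to $k$. This proves (10). □

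The next lemma is used to recognize positive type.

**Lemma 3.4.** Let $v\in l_1$ and $\Pi(v)\ne0$. Suppose that $v(k)+v(k+d)>0$ for all $k$, where $d\ge1$. If $v$ is not of positive type, then $v$ has a negative entry and $\gamma\le(2d-1)\delta$.

**Proof.** By Lemma 3.2, there is a smallest $i\ge0$ such that $m\le0$ on $[i,\infty)$. By (6), $\phi(k)\ge\operatorname{sat}_\delta v(k)$ on this range. Saturation is odd and nondecreasing, so $\phi(k)+\phi(k+d)\ge0$ for $k\ge i$. The inequality is strict for large $k$. Summing over blocks of length $2d$ gives
$$s(j+2d)\ge s(j),\qquad j\ge i-1,\tag{11}$$
and also $\lim s>s(i-1)$.

If $i\ge1$, then $\mu(i-1)>0$ and $s(i-1)=\gamma$, a contradiction. Thus $m\le0$ everywhere. By (4), $m\ne0$, and since $m(k)\to0$, some $\mu(j)$ is negative. Hence $s$ takes the value $-\gamma$. By (11), it first does so at an index $j\le2d-2$. Therefore $\gamma\le(2d-1)\delta$. Also, $\phi$ has a negative entry, and so does $v$, because $\phi\ge\operatorname{sat}_\delta v$. □

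In particular, every strictly positive $v\in l_1$ with $v(0)>c_3+c_4$ is of positive type.

## 4. Rationality of the Optimal Solution

**4.1. Exact Criterion.** By a *sinusoid* we mean a function $a_0+a_1\cos x+a_2\sin x$. A *broken sinusoid* is a continuous $2\pi$-periodic function that agrees with a sinusoid on each of finitely many arcs covering the circle, and that has at least one corner, that is, a jump in its derivative.

**Lemma 4.1.** If $G$ is a broken sinusoid and $\theta/\pi$ is irrational, then the unit circle is a natural boundary of $\sum_kG(k\theta)\lambda^k$.

**Proof.** Let $\alpha_j$ and $\beta_j$ be the jumps of $G'$ and $G''$ at the breakpoints $x_j$. Between breakpoints, $G'''+G'=0$. The Fourier coefficients $G_n$ therefore satisfy
$$2\pi i\,n(1-n^2)G_n=\sum_j(in\alpha_j+\beta_j)e^{-inx_j}.$$
Thus $\sum|G_n|<\infty$. Some $\alpha_j$ is nonzero, so the right side is a linear recurrence sequence that is not eventually zero. By (F2), $G_n\ne0$ along an infinite arithmetic progression.

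For $|\lambda|<1$, the power series equals
$$\sum_{n\in\mathbb Z}\frac{G_n}{1-e^{in\theta}\lambda}.$$
By dominated convergence, $1-t$ times its value at $te^{-in\theta}$ tends to $G_n$ as $t\uparrow1$. Hence $e^{-in\theta}$ is a singular point for each $n$ in the progression. These points are dense in the circle. □

**Lemma 4.2.** Let $z=\rho e^{i\theta}$, with $0<\rho<1$ and $\theta/\pi$ irrational. Let
$$v(k)=y\rho^k+\operatorname{Re}(wz^k),\qquad y>0,\quad w\in\mathbb C,\tag{12}$$
be of positive type, and suppose that $\eta=|w|/y$ satisfies
$$\frac{1-\rho}{|1-z|}<\eta<\frac{|1-z|}{1-\rho}.\tag{13}$$
Then $\Pi(v)(k)=\rho^kG(k\theta)$ for all large $k$, where $G$ is a broken sinusoid.

**Proof.** We have
$$T(k)=\frac{y\rho^{k+1}}{1-\rho}+\operatorname{Re}\frac{wz^{k+1}}{1-z},\qquad D(k)=y(1-\rho)\rho^k+\operatorname{Re}\big(w(1-z)z^k\big).\tag{14}$$
The upper inequality in (13) gives $c\rho^k\le T(k)\le C\rho^k$. By (10), $e(k)=\rho^kF(k\theta)$ for large $k$, where $F$ is a maximum of finitely many sinusoids.

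The lower inequality in (13) and the identity $T_{1,1}=-D/2$ show that $F$ is positive somewhere. Since $e$ has infinitely many zeros, $F$ has infinitely many zeros in a period. Thus $F$ is not a single sinusoid.

At a point where the maximizing sinusoid changes, the difference of the two sinusoids changes sign. A nonzero sinusoid has no zero of multiplicity greater than two, so this zero is simple. Hence $F$ has a corner.

Finally, $\phi(k)=e(k-1)-e(k)=\rho^kG(k\theta)$ for large $k$, where
$$G(x)=\rho^{-1}F(x-\theta)-F(x).$$
The corners of $F$ form a finite nonempty set, which cannot be invariant under rotation by $\theta$. Therefore $G$ has a corner. □

**Theorem 4.1.** Fix $u$ satisfying Assumption A1, and fix $c_2,c_3>0$ and $c_4\ge0$.

(a) If $Z$ is not resonant, then the solution of (2) is rational for every $h$.

(b) If $Z$ is resonant, then there is a finitely supported $h$ for which $\hat\phi_0$ has a circle as its natural boundary.

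**Proof.** (a) Assume that $\phi_0\ne0$, and let $v$ be a multiplier. If $v$ is of finite type, then $\phi_0-v$ is finitely supported, so $\phi_0$ is rational. By symmetry, it remains to treat positive type.

In this case, $T$ is eventually positive and is a combination of terms $k^nz^k$ with $z\in Z\setminus\{0\}$. Let $\rho$ be the largest modulus of a base $z$ that occurs. By (F1), $\rho$ itself occurs.

Suppose that no other point of $Z$ has modulus $\rho$. Then
$$T(k)\sim ck^n\rho^k,\qquad D(k)\sim c(1-\rho)^2k^n\rho^{k-1}.$$
Lemma 3.3 applies, and (9) and (10) give $e(k)=0$ for large $k$. Thus $\phi_0$ is FIR.

Suppose instead that another point of $Z$ has modulus $\rho$. Since $Z$ is not resonant, there is an integer $d\ge1$ such that $z^d>0$ for every base in $T$. On each residue class modulo $d$, the sequence $T$ is then eventually a real combination of terms $k^n\sigma^k$ with $\sigma>0$, and its leading coefficient is positive. Lemma 3.3 applies, with $\tau$ corresponding to the asymptotically smallest of the $d$ leading terms.

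On each class, the finitely many sequences in (10) have the same form, and the difference of any two has an eventually constant sign. Hence $e$ eventually equals one of them on each class. It follows that $e$ and $\phi_0$ are rational.

(b) By Theorem 3.1, it suffices to construct a suitable $v\in\mathscr V$. Let $\rho$ be as in Definition 2.1.

If $Z$ contains $z=\rho e^{i\theta}$ with $\theta/\pi$ irrational, take
$$v(k)=\kappa\rho^k(1+\eta\cos k\theta),\qquad(1-\rho)/|1-z|<\eta<1.$$
For large $\kappa$, this sequence is of positive type. Lemmas 4.2 and 4.1 give the result.

Otherwise, $Z$ contains a point $\rho e^{i\omega}$, where $e^{i\omega}$ has finite order $d\ge2$. It also contains a point $re^{i\theta}$, with $0<r<\rho$ and $\theta/\pi$ irrational. Take $v(k)=\sum_{j\ge k}D(j)$, where
$$D(k)=\kappa\big[\rho^k(1-\cos k\omega)+\eta r^k\cos k\theta\big].$$
For small $\eta>0$, both $v(k)$ and $T(k)$ lie between positive multiples of $\rho^k$. For large $\kappa$, the sequence $v$ is of positive type, and (10) holds.

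For large $k$, we have $D(k)\ge c\rho^k$ if $d\nmid k$, and $D(k)=O(r^k)$ if $d\mid k$. Two consecutive integers cannot both be multiples of $d$. By (9), for large $k$ and $a,b\le W$, we thus have $T_{a,b}(k)<0$ unless $a=b=1$ and $d\mid k$. Consequently, for large $k$,
$$e(k)=\begin{cases}\tfrac12\kappa\eta r^k(-\cos k\theta)_+,&d\mid k,\\0,&d\nmid k.\end{cases}$$
Apply Lemma 4.1 with the angle $d\theta$ and the variable $(r\lambda)^d$. It shows that $|\lambda|=1/r$ is a natural boundary of $\hat e$, and hence of $\hat\phi_0=\gamma-(1-\lambda)\hat e$. □

**4.2. Irrationality for All Weights.** In Theorem 4.1(b), the data depend on the weights. We now remove this dependence. Let $z=\rho e^{i\theta}$, with $0<\rho<1$ and $0<\theta<\pi$, and consider
$$\Phi=\{\phi\in l_1:\ \hat\phi(\rho)=1,\ \hat\phi(z)=\hat\phi(\bar z)=0\}.\tag{15}$$
Put
$$A=\frac4{|1-z|},\qquad E=\frac12\left[\frac1{1-|z|^2}-\frac1{|1-z^2|}\right].$$

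**Assumption A2.** $\theta/\pi$ is irrational, and for some integer $d\ge1$,
$$A+2d-1<E,\qquad\Big(A+\frac1{1-\rho}\Big)|1+z^d|<E(1+\rho^d).\tag{16}$$

For each irrational $\theta/\pi$, this assumption holds for all $\rho$ sufficiently close to 1. To see this, choose $d$ with $|1+e^{id\theta}|<1/2$, and note that $(1-\rho)E\to1/4$.

**Theorem 4.2.** Let $\Phi$ be given by (15), and let Assumption A2 hold. For all $c_2,c_3>0$ and $c_4\ge0$, every multiplier is of positive type and satisfies (12) and (13). Consequently,
$$\phi_0(k)=\rho^kG(k\theta)\quad\text{for all large }k,$$
where $G$ is a broken sinusoid, and $|\lambda|=1/\rho$ is a natural boundary of $\hat\phi_0$.

**Proof.** Write a multiplier as $v(k)=y\rho^k+\xi(k)$, with $\xi(k)=\operatorname{Re}(wz^k)$. The condition $\hat\phi_0(\rho)=(1-\rho)\hat s(\rho)=1$ gives
$$\gamma\ge1,\qquad\delta\ge1-\rho.\tag{17}$$
Since $\langle\xi,\phi_0\rangle=0$, Lemma 3.1 gives
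$$y=\langle v,\phi_0\rangle=\|\phi_0\|_2^2+c_3\gamma+c_4\delta.$$
In particular,
$$0<c_3\le y\le2\nu,\qquad c_4\le y/\delta.\tag{18}$$

Summing geometric series, we find
$$\|\xi\|_2^2\ge E|w|^2,\qquad\|\xi\|_\infty\le|w|,\qquad|\hat\xi(\rho)|\le\|S\xi\|_\infty\le A|w|/2.$$
Pairing $v=\phi_0+m+p$ with $\xi$ gives
$$E|w|^2\le\langle m,\xi\rangle+\langle p,\xi\rangle-y\hat\xi(\rho)\le(c_3+y)A|w|/2+c_4|w|.$$
By (17) and (18), the ratio $\eta=|w|/y$ therefore satisfies
$$E\eta\le A+1/\delta\le A+1/(1-\rho).\tag{19}$$
The second inequality in (16) now yields
$$v(k)+v(k+d)\ge y\rho^k\big(1+\rho^d-\eta|1+z^d|\big)\ge c\rho^k.\tag{20}$$

Suppose that $v$ is not of positive type. Lemma 3.4 and (17) give $1/\delta\le2d-1$. Then (19) and the first inequality in (16) give $\eta<1$. Thus $v$ has no negative entry, contrary to Lemma 3.4. Hence $v$ is of positive type.

Summing (20) over blocks of length $2d$ gives $T(k)\ge c\rho^k$. The multiples of $\theta$ are dense modulo $2\pi$, so (14) yields the upper inequality in (13).

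Suppose that the lower inequality fails. Then $D\ge0$. If $\phi_0(k+1)>\phi_0(k)$ for some $k$, then (6) gives $\mu(k)>D(k)\ge0$. This forces $s(k)=\gamma$, and hence $\phi_0(k)\ge0\ge\phi_0(k+1)$, a contradiction. Thus $\phi_0$ is nonincreasing. It tends to zero, so $\phi_0(0)>0$. As in the Eneström–Kakeya theorem,
$$|(1-z)\hat\phi_0(z)|=\Big|\phi_0(0)-\sum_{k\ge1}\big(\phi_0(k-1)-\phi_0(k)\big)z^k\Big|\ge(1-\rho)\phi_0(0)>0.$$
This contradicts (15). Hence (13) holds, and Lemmas 4.2 and 4.1 complete the proof. □

**4.3. Several Regulated Outputs.** Let
$$\phi=(\phi_1,\dots,\phi_n)^T=h-U*q,\qquad q\in l_1^n.$$
Here $\hat h$ and the square matrix $\hat U$ are stable and rational, and $\det\hat U$ has no zeros on the unit circle. Define $Z$ and $\mathscr V$ from $\hat u=\det\hat U$. With the standard multivariable norms, the composite measure is
$$c_1\max_i\|\phi_i\|_1+c_2\sum_i\|\phi_i\|_2^2+c_3\max_i\|S\phi_i\|_\infty+c_4\max_i\|\phi_i\|_\infty.\tag{21}$$

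**Theorem 4.3.** Let $c_1,c_2,c_3,c_4>0$.

(a) The cost (21) has a unique achievable minimizer. It is rational if $Z$ is not resonant.

(b) For every resonant zero set $Z$, there is a two-output problem with zero set $Z\cup\{0\}$ whose minimizer has a component with a natural boundary.

(c) For every $M>0$, there is a single two-output problem whose minimizer has such a component for all positive weights with $c_3,c_4\le Mc_2$.

**Proof.** (a) By the adjugate formula, $U*l_1^n$ contains $u*l_1^n$. The achievable set is therefore defined by finitely many independent constraints from $\mathscr V^n$. Minimization over $l_2^n$, as in Theorem 3.1, gives a unique minimizer. It lies in $l_1^n$ because $c_1>0$.

Replace each maximum in (21) by a new variable that bounds its $n$ terms. The resulting inequalities are strictly feasible. By Lagrange duality (Ref. 3, Theorem 3.2), each $\phi_i$ minimizes over $l_1$ a functional
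$$c_{1i}\|\psi\|_1+\tfrac12\|\psi\|_2^2+c_{3i}\|S\psi\|_\infty+c_{4i}\|\psi\|_\infty-\langle v_i,\psi\rangle,$$
with nonnegative weights and $v_i\in\mathscr V$.

If $c_{1i}>0$, the argument of Ref. 3 applies. Truncation increases none of the four norms, and removing a nonzero tail on which $|v_i|<c_{1i}$ strictly lowers the functional. Hence $\phi_i$ is FIR. If $c_{1i}=0<c_{3i}$, then Theorem 4.1(a) applies. If $c_{1i}=c_{3i}=0$, then the proof of Lemma 3.1 applies with $m=0$, so $\phi_i$ is zero or differs from $v_i$ in finitely many entries.

(b) Take the scalar problem of Theorem 4.1(b) as the first output, and let $\phi_0$ be its solution. Choose $a$ with $0<a\le\min\{\gamma,\delta\}$, and an integer $H$ with $aH\ge\|\phi_0\|_1$. Let the second output be
$$\hat\phi_2=\hat h_2-\lambda^H\hat q_2,\qquad\hat h_2=a\sum_{k<H}(-\lambda)^k.$$
Every achievable second component agrees with $h_2$ in its first $H$ entries. Thus every achievable pair $(\psi_1,\psi_2)$ has cost at least
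$$c_1aH+c_2a^2H+f(\psi_1).\tag{22}$$
Since $\|h_2\|_\infty=\|Sh_2\|_\infty=a$, the pair $(\phi_0,h_2)$ has cost $c_1aH+c_2a^2H+\nu$. It is therefore the minimizer.

(c) Use the problem of Theorem 4.2 as the first output. By (17), we may take $a=1-\rho$. For the stated weights, normalized by $c_2=1/2$, the value $\nu\le f(h)$ is bounded. By (18), (19), and (7), $\|\phi_0\|_1$ is bounded as well. One value of $H$ therefore serves for all these weights. □

## 5. Example

Consider the second-order plant
$$\hat P(\lambda)=\frac{3+x+3x^2}{1-x},\qquad x=1.02\lambda.$$
It has a pole at $\rho=50/51$ and zeros at $\rho e^{\pm i\theta}$, where $\cos\theta=-1/6$. Internal stability imposes the conditions (15) on the complementary sensitivity. We may take
$$\hat h=(3+x+3x^2)/7,\qquad\hat u=(1-x)(3+x+3x^2).$$

The number $2\cos\theta=-1/3$ is not an algebraic integer, so $\theta/\pi$ is irrational. Both $z$ and $z^2$ have negative real part. Hence
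$$A<4,\qquad E>\tfrac12(2601/101-1)>12.$$
Furthermore,
$$|1+z^2|^2=(1-\rho^2)^2+4\rho^2\cos^2\theta<0.34^2,\qquad1+\rho^2>1.96.$$
With $d=2$, the inequalities (16) follow from $4+3<12$ and $55\cdot0.34<12\cdot1.96$.

The $\mathscr H_2$-optimal closed loop belongs to $\mathscr V$ and has degree at most three. By Theorem 4.2, any positive weight on the step peak gives an optimal closed loop with natural boundary $|\lambda|=1.02$. No finite-order linear time-invariant controller achieves it. By Theorem 4.3, the same happens for $c_1=c_2=c_3=c_4=1$ once a suitable second output is added.

## 6. Order of Near-Optimal Solutions

In this section, $\Phi$ is given by (15), Assumption A2 holds, and the weights are fixed. Constants may depend on these data. Define
$$N(\epsilon)=\min\{\deg\psi:\ \psi\in\Phi\text{ rational},\ f(\psi)\le\nu+\epsilon\}.$$

Write $\tilde\psi(k)=\rho^{-k}\psi(k)$ for any sequence $\psi$. By Theorem 4.2, $\tilde\phi_0(k)=G(k\theta)$ for $k\ge k_0$. Let $B$ be the number of breakpoints of $G$ in a period. Take $J$, $Q$, and $t$ as in (F3), with $J\ge k_0$ large. Define the filter
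$$(Lx)(k)=x(k+3J)-\chi x(k+2J)+\chi x(k+J)-x(k),\qquad\chi=1+2\cos t.$$
Its characteristic roots, in steps of $J$, are $1$ and $e^{\pm it}$. It therefore annihilates every sinusoid sampled at the points $k\theta$. Put $g=L\tilde\phi_0$.

**Lemma 6.1.** Any $Q$ consecutive indices $k\ge k_0$ contain at most $3B$ points of the support of $g$. Moreover, $|g(k^*)|\ge c/Q$ for some $k^*\in[3Q,10Q]$.

**Proof.** If $g(k)\ne0$, then a breakpoint lies in the open arc from $k\theta$ to $k\theta+3t$. Thus $k\theta$ lies in one of $B$ open arcs of length $3|t|$. By (F3), each arc contains at most three of any $Q$ consecutive multiples of $\theta$. This proves the first assertion.

Let $x_0$ be a corner of $G$, with derivative jump $\alpha\ne0$. By (F3), the points $k\theta$ with $7Q\le k<8Q$ lie within $2\pi/Q$ of the respective vertices of a regular $Q$-gon. One of them is therefore within $3\pi/Q<3|t|$ of $x_0$. Write it as $x_0-\zeta t$, with $|\zeta|<3$. Adding $jJ$ to $k$ replaces $\zeta$ by $\zeta-j$. A choice of $j$ with $-4\le j\le2$ gives
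$$k^*\in[3Q,10Q],\qquad k^*\theta\equiv x_0-\zeta t,\qquad1/4\le\zeta\le5/4.$$

Let $G_0$ be the sinusoid that agrees with $G$ at $x_0+at$ for small $a<0$. Uniformly for $|a|\le3$,
$$G(x_0+at)=G_0(x_0+at)+\alpha|t|a_++O(t^2).$$
Since $\chi=3+O(t^2)$, we obtain
$$g(k^*)=\alpha|t|\big[(3-\zeta)-3(2-\zeta)+3(1-\zeta)_+\big]+O(t^2).$$
The bracket equals $-\zeta$ for $\zeta\le1$ and $2\zeta-3$ for $\zeta\ge1$. Its absolute value is thus at least $1/4$. Since $|t|>\pi/Q$, the second assertion follows. □

**Lemma 6.2.** For every sufficiently large convergent denominator $Q$, every rational $\psi\in l_1$ with $\deg\psi\le Q/(3B+1)$ satisfies
$$\|\psi-\phi_0\|_2\ge cQ^{-2}(\rho^{14}/2)^Q.$$

**Proof.** Put $n=\lfloor Q/(3B+1)\rfloor$. Let $X(\lambda)=\sum_{j=0}^na_j\lambda^j$ be a denominator of the transform of $\tilde\psi$, scaled so that $|X|_1=1$. The sequence $\tilde\psi$ satisfies the corresponding recurrence for $k>n$, and so do its forward shifts. Hence
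$$\sum_{j=0}^na_j(L\tilde\psi)(k-j)=0,\qquad k>n.\tag{23}$$

Let $k_1<\cdots<k_l$ be the maximal chain of successive support points of $g$ that contains $k^*$ and has all gaps at most $n$. If the chain had $3B+1$ points, then some $3B+1$ successive ones, including $k^*$, would span at most $3Bn<Q$. This contradicts Lemma 6.1. Thus $k_l-k_1\le3Bn$, and $g$ vanishes at the $n$ indices on either side of the chain.

Put
$$Y(\lambda)=\sum_{k=k_1}^{k_l}g(k)\lambda^{k-k_1}.$$
Then $|Y|_1\ge c/Q$ and $\deg(XY)\le Q$. By (F4),
$$|XY|_1\ge\mathscr M(X)\mathscr M(Y)\ge2^{-Q}c/Q.$$

Because $g$ vanishes on both sides of the chain, the coefficients of $XY$ are the numbers $\sum_ja_jg(k-j)$ with $k_1\le k\le k_l+n$. By (23), these equal
$$\sum_ja_j\big(L(\tilde\phi_0-\tilde\psi)\big)(k-j).$$
Only entries of $\tilde\phi_0-\tilde\psi$ with index at most $14Q$ occur here, and the coefficients of $L$ have absolute sum at most 8. Hence
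$$|XY|_1\le8(Q+1)\rho^{-14Q}\|\psi-\phi_0\|_2.$$
Comparing the two bounds proves the lemma. □

**Theorem 6.1.** For the problem of Theorem 4.2 with fixed weights,
$$0<\limsup_{\epsilon\downarrow0}\frac{N(\epsilon)}{\log(1/\epsilon)}<\infty.$$
The corresponding lower limit is positive if and only if $\theta/2\pi$ is badly approximable.

**Proof.** Any $\psi\in l_1$ can be made to satisfy (15) by adding a sequence supported on $\{0,1,2\}$, of norm $O(\|\psi-\phi_0\|_1)$. Also, $f$ is Lipschitz on bounded subsets of $l_1$. Truncating $\phi_0$ at length $H$ and applying this correction gives an FIR design with excess cost $O(\rho^H)$. Thus $N(\epsilon)=O(\log(1/\epsilon))$.

By (8) and Lemma 6.2, for every large convergent denominator $Q$,
$$N(\epsilon)>Q/(3B+1)\qquad\text{whenever }\epsilon\le e^{-CQ}.\tag{24}$$
Hence the upper limit is positive. If $\theta/2\pi$ is badly approximable, the largest denominator not exceeding $C^{-1}\log(1/\epsilon)$ is comparable to $\log(1/\epsilon)$. The lower limit is then positive as well.

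Suppose that $\theta/2\pi$ is not badly approximable, and fix an integer $M\ge2$. There are arbitrarily large consecutive denominators with $Q>M^{3B+1}J$. The $3B+1$ intervals
$$[M^jJ,M^{j+1}J),\qquad0\le j\le3B,$$
are disjoint and lie in $[J,Q)$. By Lemma 6.1, $g$ vanishes on one of them, say $[H,MH)$, where $H\ge J$.

Define $\psi$ by setting $\tilde\psi=\tilde\phi_0$ on $[0,H+3J)$ and requiring $(L\tilde\psi)(k)=0$ for $k\ge H$. Then $\psi=\phi_0$ on $[0,MH)$. On each residue class modulo $J$, the continuation obeys a third-order recurrence with roots of modulus one and initial values bounded by $\|G\|_\infty$. Therefore
$$|\tilde\psi(k)|\le C(k+1)^2,\qquad\|\psi-\phi_0\|_1\le C\rho^{MH/2},$$
with constants independent of $J$ and $M$.

The transform of $\psi$ has a denominator of degree $3J$ and a numerator of degree less than $H+3J$. After the correction above, its degree is at most $4H$. Thus
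$$N(C\rho^{MH/2})\le4H$$
for arbitrarily large $H$. The lower limit is at most $8/(M\log(1/\rho))$. Since $M$ is arbitrary, it is zero. □

We record three consequences.

First, consider the cost of Ref. 3, with $c_1>0$, on the set (15). A design $\psi$ within $\epsilon$ of its optimum satisfies
$$f(\psi)\le\nu+c_1\|\phi_0\|_1+\epsilon.$$
If $\theta/2\pi$ is badly approximable, every rational design of this kind has
$$\deg\psi\ge c\log\big(1/(c_1+\epsilon)\big)$$
for small $c_1+\epsilon$. The length bound of Ref. 3, whose proof applies equally to distinct complex zeros, is $O(\log(1/c_1))$. Its dependence on $c_1$ is therefore optimal up to a constant factor, even if arbitrary poles and an excess cost $\epsilon=c_1$ are allowed.

Second, by (22), the lower bound (24) also holds for the two-output problem constructed in Theorem 4.3(c), where all four weights are fixed and positive.

Third, we do not know whether the angle in Section 5 is a badly approximable multiple of $2\pi$. However, $e^{i\theta}$ is algebraic and is not a root of unity. Lower bounds for linear forms in logarithms (Ref. 20) then give $|e^{iJ\theta}-1|\ge J^{-C}$ for $J\ge2$, so that $Q\le2\pi J^C$. By (24), that example satisfies $N(\epsilon)\ge(\log(1/\epsilon))^c$ for all small $\epsilon$.

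## 7. Order of the Optimal Solution under Perturbations

We now show that rational optima near the preceding examples have large order. Quantities associated with a sequence $v_n$ carry the subscript $n$.

**Lemma 7.1.** Let $v_n\to v$ in $l_1$, where $v$ is of positive type. There are arbitrarily large $K$ with the following property. For all large $n$, the index $K$ is admissible for $v_n$, we have $\mu_n(K)>0$, and $m_n$ is nonnegative and nonincreasing on $[K,\infty)$.

**Proof.** Take any $K$ that is admissible for $v$ and has $\mu(K)>0$. Since $\Pi(v_n)\to\Pi(v)$ in $l_2$, we have $\delta_n\to\delta$ and $\liminf\gamma_n\ge\gamma$. Hence $K$ is admissible for $v_n$ when $n$ is large. On $[K,\infty)$, the sequence $m_n=v_n-\Pi(v_n)$ converges pointwise to $m$. Thus $m_n(K)>0$ and $\mu_n(K)>0$ for large $n$, and Lemma 3.2 applies. □

**Theorem 7.1.** Fix the data and weights of Theorem 4.2. There is a neighborhood of $z$ with the following property. If $z$ is replaced in (15) by a point $z'$ of this neighborhood, and
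$$\Delta=\big||z'|-\rho\big|>0,$$
then the optimal solution $\phi'$ is rational and
$$c/\Delta\le\deg\phi'\le C/\Delta.$$

**Proof.** Rationality follows from Theorem 4.1(a). Let $z_n\to z$, with $r_n=|z_n|\ne\rho$, and let $\phi_n$ be the corresponding solutions. It suffices to find a subsequence along which $\Delta_n\deg\phi_n$ is bounded above and away from zero.

Let $v_n(k)=y_n\rho^k+\operatorname{Re}(w_nz_n^k)$ be multipliers. The derivation of (18) and (19) does not use $|z|=\rho$. The optimal values are bounded, as one sees by using quadratic interpolating polynomials. Hence $y_n$ and $w_n$ are bounded, and along a subsequence $v_n\to v$ in $l_1$.

Then $\phi_n\to\Pi(v)$ in $l_2$, so $\Pi(v)$ satisfies (15). Thus $v$ is a multiplier of the unperturbed problem. By Theorem 4.2, it is of positive type and satisfies (13). Fix $K$ as in Lemma 7.1.

Formula (14) holds for $T_n$ and $D_n$, with $z_n$ in place of $z$. For any prescribed accuracy, there is a fixed window length such that, for all large $n$, the multiples of $\arg z_n$ in every such window are dense to that accuracy. Also, $|\log(r_n/\rho)|\sim\Delta_n/\rho$. The strict inequalities (13) therefore give constants $a,b>0$ for which the following hold, uniformly for large $n$:

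(P1) $T_n(k)>0$ for $k\le a/\Delta_n$, and $D_n(k)<0$ for some $k\in[a/(2\Delta_n),a/\Delta_n]$.

(P2) If $r_n<\rho$, then $c\rho^k\le T_n(k)\le C\rho^k$ for all $k$, and $D_n(k)>0$ for $k\ge b/\Delta_n$.

(P3) If $r_n>\rho$, then $|T_n(k)|\le Cr_n^k$ for all $k$, and $T_n(k_1)\le-cr_n^{k_1}$ for some $k_1\in[b/\Delta_n,2b/\Delta_n]$.

If $v_n$ is of finite type, let $j\ge K$ be the last index with $m_n(j)>0$. Then $s_n(j)=\gamma_n$ and $\lim_ks_n(k)=\gamma_n+T_n(j)$. Since $m_n\ge0$ on $[K,\infty)$, it follows that
$$T_n(j)\le0,\qquad T_n(j)\le\sum_{i>k}\phi_n(i)\le T_n(k)\quad\text{for }k\ge K.\tag{25}$$

Suppose that $r_n<\rho$. By (P2) and (25), $v_n$ is of positive type. Lemma 3.3 applies with $K_1=K$ and with $W$ independent of $n$. By (P2), (9), and (10), $\phi_n$ is FIR, of degree at most $b/\Delta_n+W+1$. For $k>\max\{K,\deg\phi_n\}$, we have $m_n(k)=v_n(k)$, and hence $D_n(k)\ge0$. By (P1), $\deg\phi_n\ge a/(2\Delta_n)$.

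Suppose that $r_n>\rho$. By (P3) and Lemma 3.3, $v_n$ is of finite type. From (P1) and (25), we get $j>a/\Delta_n$. From (P3) and (25), we get $Cr_n^j\ge cr_n^{k_1}$, so $j\le2b/\Delta_n+O(1)$. Finally, $\hat\phi_n$ differs from the strictly proper third-order function $\hat v_n$ by a polynomial of degree $j$. Hence $\deg\phi_n=j+3$. □

The last result concerns real distinct zeros, the case treated in Ref. 3.

**Theorem 7.2.** Let $\hat u=(\lambda-1/2)(\lambda-1/4)$, and fix $c_2,c_3>0$ and $c_4\ge0$. There is a convergent sequence of interpolation data along which the degree of the solution of (2) tends to infinity.

**Proof.** Fix $\kappa>c_3+c_4$, and put
$$v_n(k)=\kappa(4^{-k}-2^{-k}/n).$$
The limit $\kappa4^{-k}$ is of positive type. By Theorem 3.1 and continuity of $\Pi$, the sequences $\Pi(v_n)$ solve (2) for convergent interpolation data.

Each $T_n$ is eventually negative, so $v_n$ is not of positive type. Take $K$ as in Lemma 7.1. For large $n$, the sequence $v_n$ is then of finite type, with $m_n(K)>0$. Hence the transform of $\Pi(v_n)$ differs from the strictly proper function $\hat v_n$ by a polynomial of degree at least $K$. Since $K$ can be arbitrarily large, the theorem follows. □

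## 8. Conclusions

The finite-order conclusion of Ref. 3 can fail when the step peak of an output is penalized and its $l_1$-norm is not. With several outputs, this can happen even though all four weights are positive. For one-block problems with one exogenous input and no zeros on the unit circle, rationality is guaranteed exactly for nonresonant zero sets, where delays are allowed in the multivariable case.

For the resonant family (15) under Assumption A2, no positive choice of the $\mathscr H_2$ and step-peak weights gives a rational solution of (2). Whether truncation is order-optimal, up to a constant factor, at every small tolerance is decided by the continued fraction of the angle of the zeros. We have not treated multiblock problems or problems with several exogenous inputs.

## References

1. DAHLEH, M. A., and PEARSON, J. B., *$l_1$-Optimal Feedback Controllers for MIMO Discrete-Time Systems*, IEEE Transactions on Automatic Control, Vol. 32, pp. 314–322, 1987.
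2. MEYER, D. G., and BOYD, S. P., *A Note on the Order of $l_1$-Optimal Compensators*, Proceedings of the 25th Conference on Decision and Control, Athens, Greece, 1986.
3. SALAPAKA, M. V., VOULGARIS, P. G., and DAHLEH, M., *Controller Design to Optimize a Composite Performance Measure*, Journal of Optimization Theory and Applications, Vol. 91, pp. 91–113, 1996.
4. SALAPAKA, M. V., DAHLEH, M., and VOULGARIS, P. G., *MIMO Optimal Control Design: The Interplay between the $\mathscr H_2$ and the $l_1$ Norms*, IEEE Transactions on Automatic Control, Vol. 43, pp. 1374–1388, 1998.
5. SZNAIER, M., AMISHIMA, T., and INANC, T., *$\mathscr H_2$ Control with Time-Domain Constraints: Theory and an Application*, IEEE Transactions on Automatic Control, Vol. 48, pp. 355–368, 2003.
6. HILL, R. D., EBERHARD, A. C., WENCZEL, R. B., and HALPERN, M. E., *Fundamental Limitations on the Time-Domain Shaping of Response to a Fixed Input*, IEEE Transactions on Automatic Control, Vol. 47, pp. 1078–1090, 2002.
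7. WENCZEL, R., and HILL, R., *Continuous-Time Performance Limitations for Overshoot and Resulted Tracking Measures*, arXiv:1103.4198, 2011.
8. TAGHAVIAN, H., *Fundamental Limitations of Monotonic Tracking Systems*, arXiv:2508.08844, 2025.
9. MEGRETSKI, A., *On the Order of Optimal Controllers in the Mixed $\mathscr H_2/\mathscr H_\infty$ Control*, Proceedings of the 33rd Conference on Decision and Control, 1994.
10. ROBBINS, H., *Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order*, Journal of Optimization Theory and Applications, Vol. 31, pp. 85–99, 1980.
11. BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M., and BRUNK, H. D., *Statistical Inference under Order Restrictions*, Wiley, 1972.
12. DAVIES, P. L., and KOVAC, A., *Local Extremes, Runs, Strings and Multiresolution*, Annals of Statistics, Vol. 29, pp. 1–65, 2001.
13. HECKE, E., *Über analytische Funktionen und die Verteilung von Zahlen mod. eins*, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, Vol. 1, pp. 54–76, 1922.
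14. BUGEAUD, Y., and KIM, D. H., *A New Complexity Function, Repetitions in Sturmian Words, and Irrationality Exponents of Sturmian Numbers*, arXiv:1510.00279, 2015.
15. DAHLEH, M. A., and DIAZ-BOBILLO, I. J., *Control of Uncertain Systems: A Linear Programming Approach*, Prentice Hall, 1995.
16. EVEREST, G., VAN DER POORTEN, A., SHPARLINSKI, I., and WARD, T., *Recurrence Sequences*, American Mathematical Society, 2003.
17. KHINCHIN, A. Y., *Continued Fractions*, University of Chicago Press, 1964.
18. MAHLER, K., *An Application of Jensen's Formula to Polynomials*, Mathematika, Vol. 7, pp. 98–100, 1960.
19. BAUSCHKE, H. H., and COMBETTES, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
20. BAKER, A., *Transcendental Number Theory*, Cambridge University Press, 1975.
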